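# Adaptive Testing of Two AND/OR Phenotypes to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the phenotype testing problem of Chin, Leung and Yiu, each of $k$ phenotypes is the AND or the OR of at most $d$ unknown items out of $n$, and one test on a subset reports all the phenotypes. For $k=d=2$, counting shows that about $2\log_2 n$ tests are needed, and their upper bound exceeds this by about $2\sqrt{\log_2 n}$. We close this gap. For deterministic adaptive algorithms, with the two sets of responsible items allowed to overlap, the optimal worst-case number of tests is
$$2\log_2 n+\tfrac12\log_2\log_2 n-\log_2\log_2\log_2 n+O(1).$$
The two extra terms come from the probability that a random walk stays above a barrier. They disappear if the algorithm is told whether the two sets intersect. They are also special to $d=2$: for two phenotypes and each fixed $d\ge3$, the optimum is $(2d-2)\log_2 n+O_d(1)$.

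## 1 Introduction

A knockout experiment switches off a chosen set of genes and records which phenotypes survive. An *OR-phenotype* survives if at least one of its responsible genes is active, and an *AND-phenotype* needs all of them. One experiment shows several phenotypes at once. Chin, Leung and Yiu [3] therefore introduced the *adaptive phenotype testing (APT) problem*: find the responsible items and the mechanisms of $k$ phenotypes with as few shared tests as possible. All logarithms below are to base 2.

With a single OR-phenotype this is combinatorial group testing. For a fixed number of defectives, the counting bound is then attained up to an additive constant [6]. Two defectives have received particular attention, with fully adaptive tests [2], with two stages [10], and with tests that count the defectives [5].

For several phenotypes, the bound in [3] is $4d\lceil\sqrt{k/2}\rceil\lceil\log n\rceil$ tests. The case studied there in most detail is $k=d=2$, with the bound $2\lceil\log n\rceil+2\lceil\sqrt{\log n-1}\rceil$. The square root pays for checks inserted at regular intervals in the search. Counting gives only $2\log n-O(1)$, and [3] asks for better algorithms or better lower bounds. We know of no published improvement.

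### 1.1 Our contributions

We determine the number of tests for two phenotypes up to an additive constant, for every fixed $d\ge2$. The main result is the first row of Table 1. It shows that the square root can be reduced to about $\frac12\log\log n$ and no further.

| Case ($k=2$, deterministic, worst case) | Upper bound stated in [3] | This paper |
|---|---|---|
| $d=2$ | $2\lceil\log n\rceil+2\lceil\sqrt{\log n-1}\rceil$ | $=2\log n+\frac12\log\log n-\log\log\log n+O(1)$ |
| $d=2$, told whether the sets intersect | as above | $\le 2\log n+O(1)$ |
| fixed $d\ge3$ | $4d\lceil\log n\rceil$ | $=(2d-2)\log n+O_d(1)$ |

Table 1. Summary of results. The lower bounds in the first and third rows hold for every $k\ge2$.

The difficulty comes from an OR-phenotype and an AND-phenotype that may share an item. If they do, each test is useful for the other items of only one of them. If they do not, the algorithm must have made progress on both all along. We show that being ready for both cases forces a walk formed from the outcomes to stay above a barrier on at least half of the instances with a shared item. Our algorithm splits its candidate sets according to a walk conditioned in a similar way.

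Several tools are borrowed. Splitting candidates by the weight of their possible futures goes back to Berlekamp [1]. That method also gives a $\log\log n$ term in search with lies [9], where the term pays for locating the lies; our tests are error-free. Random walks above a moving barrier are treated in [8], and we prove the estimate that we need. The Appendix uses the prefix search and periodic checks of [3], together with a small code of Kasami and Lin [7].

## 2 Preliminaries

Let $U=\{1,\dots,n\}$. A phenotype $P_r$ has a nonempty set $U_r\subseteq U$ of at most $d$ responsible items. For the OR-mechanism, $P_r(S)=1$ iff $S\cap U_r\neq\emptyset$. For the AND-mechanism, $P_r(S)=1$ iff $U_r\subseteq S$. As in the definition in [3], the sets $U_r$ may overlap and the mechanisms are unknown.

A test on $S$ returns $(P_1(S),\dots,P_k(S))$. Let $T(n,k,d)$ be the least worst-case number of tests with which a deterministic adaptive algorithm determines all $k$ functions. It is nondecreasing in $n$ and $k$. Put
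$$\varphi(L)=\tfrac12\log L-\log\log L .$$

In the *three-set problem of order $L$*, we are given disjoint sets $Z,A,B$, each of size $N=2^L$. We know that $P_1$ is the OR of $\{z,a\}$ and $P_2$ is the AND of $\{z',b\}$, for unknown $z,z'\in Z$, $a\in A$ and $b\in B$. An instance is *linked* if $z=z'$.

For positive integers $x$ and $t$, let $\sigma(x,t)$ be the probability that a simple random walk started at $x$ stays positive for $t$ steps. Let $\ell_1,\ell_2,\dots$ be independent, with $\Pr[\ell_e=\ell]=2^{-\ell}$ for $\ell\ge1$. Let $q(x,t)$ be the probability that $x+\sum_{e\le j}(2-\ell_e)>0$ for all $j\le t$.

**Lemma 1:** We have $\sigma(x,t)\le x/\sqrt t$ and $q(x,t)\le 2x/\sqrt t$. If $x\le\sqrt t$, then $q(x,t)=\Omega(x/\sqrt t)$.

**Proof:** By the reflection principle [4], $\sigma(x,t)$ is the probability that a walk started at 0 lies in $(-x,x]$ at time $t$. This interval contains $x$ integers with the parity of $t$. Each has probability at most $1/\sqrt t$. If $x\le\sqrt t$, each has probability $\Omega(1/\sqrt t)$ by Stirling's formula.

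Cut the walk after every up-step. The pieces have lengths $\ell_e$ and displacements $2-\ell_e$. A walk that is positive at the first $t$ cuts is nonnegative for its first $t$ steps, so $q(x,t)\le\sigma(x+1,t)$. If $x\le t$, a walk that stays positive for $3t$ steps makes at least $t$ up-steps, so $q(x,t)\ge\sigma(x,3t)$. □

## 3 APT lower bounds

### 3.1 At most two responsible items ($k\ge2$, $d=2$)

**Theorem 1:** For $L\ge16$, the three-set problem needs at least $2L+\varphi(L)-2$ tests. Hence $T(n,k,2)\ge2\log n+\varphi(\log n)-O(1)$ for every $k\ge2$.

**Proof:** Pad a correct algorithm so that it always makes exactly $t=2L+E$ tests. Fix a possible sequence of the first $s$ outcomes, which determines the first $s$ tests, and put $R=2^{t-s}$.

For $y\in Z$, let $A_y$ be the set of $a\in A$ for which the OR of $\{y,a\}$ agrees with the results of $P_1$. Define $B_y$ in the same way from the AND of $\{y,b\}$ and $P_2$. An instance produces this sequence iff $a\in A_z$ and $b\in B_{z'}$.

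If we fix a consistent $P_2$, each remaining test has at most two possible outcomes. Thus $\sum_y|A_y|\le R$, and likewise $\sum_y|B_y|\le R$.

If instead we fix $z=z'=y$, a test containing $y$ has $P_1=1$, and a test omitting $y$ has $P_2=0$. Again there are at most two outcomes, so $|A_y||B_y|\le R$. For $s=0$ this gives $E\ge0$.

By Cauchy–Schwarz, the number of linked instances producing the sequence is
$$\sum_y|A_y||B_y|\le\sqrt R\sum_y\sqrt{|A_y||B_y|}\le R^{3/2}.\tag{1}$$

A linked instance never gives the outcome $(0,1)$. Define its *pattern* by writing $-1$ for each outcome $(1,0)$, and $+1$ for each outcome $(0,0)$ or $(1,1)$. A word $w\in\{\pm1\}^s$ with sum $x$ arises from at most $2^{(s+x)/2}$ outcome sequences. By (1), the number of linked instances whose pattern begins with $w$ is at most
$$2^{(s+x)/2}\,2^{3(t-s)/2}=N^3\,2^{-s}\,2^{(3E+x)/2}.\tag{2}$$

Let $K=3E+2$. The words whose partial sums first reach $-K$ at their last letter form a prefix-free set, so their weights $2^{-s}$ sum to at most 1. By (2), at most half of the $N^3$ linked instances have a pattern whose partial sums reach $-K$.

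The other linked instances have one of $2^t\sigma(K,t)$ patterns. Given $z$, the pattern determines the outcomes one after another, and so it determines $a$ and $b$. By Lemma 1,
$$N^3/2\le N\,2^t\sigma(K,t)\le N^3\,2^E K/\sqrt t .$$
Thus $2^E\ge\sqrt L/(2K)$. If $E>\frac12\log L$, there is nothing to prove. Otherwise $K\le2\log L$, and so $E\ge\varphi(L)-2$.

For the last statement, take $L=\lfloor\log(n/3)\rfloor$. □

### 3.2 More responsible items ($k\ge2$, $d\ge3$)

**Theorem 2:** For $k\ge2$ and fixed $d\ge3$, we have $T(n,k,d)\ge(2d-2)\log n-O_d(1)$.

**Proof:** Fix an item $y$. Let $P_1$ be an OR-phenotype and $P_2$ an AND-phenotype, each on $y$ and $d-1$ other items. There are $\binom{n-1}{d-1}^2$ such instances. As above, every test has at most two outcomes on them. □

The same observation shows that Lemma 3 of [3] needs an extra assumption: when the mechanisms differ, its items $x_1$ and $x_2$ must be distinct. For $|S_3|=1$ and $|S_1|=|S_2|=N$, that lemma allows $\log N$ tests, whereas $2\log N$ are needed. We do not use it.

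## 4 APT algorithms for two phenotypes

Sections 4.1–4.3 concern the three-set problem. We may assume there that $L$ is large, and all implied constants there are absolute.

### 4.1 Rounds of tests

We keep candidate sets $Z_1\ni z$ and $Z_2\ni z'$, both initially $Z$, and write $Y=Z_1\cap Z_2$. From now on, $A$ and $B$ denote the current candidate sets for $a$ and $b$.

A *round* uses partitions $Y=Y_+\cup Y_-$, $A=A_1\cup\dots\cup A_m$ and $B=B_1\cup\dots\cup B_m$, whose parts may be empty. It tests
$$S_\ell=(Z_1\setminus Y_+)\cup(A\setminus A_\ell)\cup B_\ell\qquad(\ell=1,\dots,m)$$
and stops at the first outcome other than $(1,0)$. Here $P_1(S_\ell)=0$ iff $z\in Y_+$ and $a\in A_\ell$. Also, $P_2(S_\ell)=1$ iff $z'\in Y_-$ and $b\in B_\ell$. There are four cases.

(a) Test $\ell$ gives $(0,0)$. Replace $Z_1,A$ by $Y_+,A_\ell$. The round has *side* $+1$ and *length* $\ell$.

(b) Test $\ell$ gives $(1,1)$. Replace $Z_2,B$ by $Y_-,B_\ell$. The round has side $-1$ and length $\ell$.

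(c) A test gives $(0,1)$. Replace $Z_1,Z_2$ by $Y_+,Y_-$.

(d) All $m$ tests give $(1,0)$. Replace $Z_1,Z_2$ by $Z_1\setminus Y_+,\ Z_2\setminus Y_-$.

After a round with side $\tau$, the new $Y$ is $Y_\tau$, which is nonempty. In cases (c) and (d), the sets $Z_1$ and $Z_2$ become disjoint, and we say that the round *breaks*.

**Lemma 2:** If $Z_1\cap Z_2=\emptyset$, then $\max\{\log(|Z_1||A|),\log(|Z_2||B|)\}+2$ further tests suffice. If $z=z'$ is a known item, then $\log(|A||B|)+2$ further tests suffice.

**Proof:** In the first case, each phenotype needs two binary searches. The two phenotypes have disjoint candidate sets, so their tests can be merged. In the second case, search $A$ with $z$ omitted, and then search $B$ with $z$ included. □

### 4.2 It is known whether $z=z'$

**Lemma 3:** If we are told whether the instance is linked, then $2L+O(1)$ tests suffice.

**Proof:** Suppose that $z\ne z'$. Label each of the three sets by $L$-bit strings. Testing $B$ together with the items of $Z$ whose $e$-th bit is 1 gives the $e$-th bits of $z$ and $z'$. Once these items are known, testing $z'$ together with the items of $A\cup B$ whose $e$-th bit is 1 gives the $e$-th bits of $a$ and $b$.

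Suppose that $z=z'$, so that no round can break. Let $r$ be least with $\binom{2r}r\ge N$. Then $r=L/2+O(\log L)$. Label $Z$ by distinct words in $\{\pm1\}^{2r}$ with sum zero. Label each of $A$ and $B$ by distinct binary words of length $L+2$ with at least $r$ ones. There are enough such words for large $L$, because their proportion tends to $1/2$.

In round $j$, split $Y$ by the $j$-th letter. Put an item of $A$ into $A_\ell$ if the unread part of its label begins with $0^{\ell-1}1$. A round with side $+1$ and length $\ell$ reads these $\ell$ letters. Treat $B$ and side $-1$ in the same way. After $r$ rounds with one side, that side cannot occur again, and its partition may be arbitrary.

After $2r$ rounds, $z$ is known. Suppose that the rounds with sides $+1$ and $-1$ used $u$ and $v$ tests. Then $|A|\le2^{L+2-u}$ and $|B|\le2^{L+2-v}$, so Lemma 2 gives a total of at most $2L+6$. □

### 4.3 It is not known whether $z=z'$

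Now any round may break. To afford this, we keep the search in $Z$ ahead of the searches in $A$ and $B$.

A *history* is a sequence $H=((\tau_1,\ell_1),\dots,(\tau_j,\ell_j))$ of sides and lengths. Let $u$ and $v$ be the total lengths of its rounds with sides $+1$ and $-1$. Put
$$K=\lceil\tfrac12\log L\rceil,\qquad J=2L,\qquad \Delta_j=u-v,\qquad X_j=K+2j-u-v.$$

Group the rounds into consecutive *blocks* numbered $i=i_0,i_0+1,\dots$, where $i_0$ is a large absolute constant. Block $i$ has $i^2$ rounds. Put $\rho_i=i\log i$ and $\eta_j=(j+1)^{3/8}$. If round $j$ is in block $i$, then $j\le i^3$ and $i\log^2 i=O(\eta_j)$.

A history is *good* if each of its rounds $j$, lying in block $i$ say, satisfies two conditions:

(G1) $X_j\ge j^{2/5}$.

(G2) $\left|\sum\tau_e(\ell_e-2)\right|\le\rho_i$, where the sum is over the rounds $e\le j$ of block $i$.

In particular, all lengths in block $i$ of a good history are at most $2\rho_i+2$.

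For histories with at most $J$ rounds, define a weight $\pi$ by backward recursion. Put $\pi(H)=0$ if $H$ is not good, and $\pi(H)=1$ if $H$ is good and has $J$ rounds. Otherwise put
$$\pi(H)=\min_{\tau=\pm1}\ \sum_{\ell\ge1}2^{-\ell}\,\pi(H,(\tau,\ell)).$$

**Lemma 4:** We have $\pi(\emptyset)=\Omega(K/\sqrt L)$. For every history $H$ with $j\le J$ rounds,
$$\pi(H)/\pi(\emptyset)=O\big(\min\{j+1,\ \sqrt L/K\}\big).$$

**Proof:** Generate a random history of $2J$ rounds with independent lengths, as in Lemma 1. Choose each side to attain the minimum above whenever that formula applies, and arbitrarily otherwise. Then $\pi(\emptyset)$ is the probability that the first $J$ rounds form a good history.

Let $F$ be the event that $X_j>0$ for all $j\le2J$. Lemma 1 gives $\Pr[F]=\Omega(K/\sqrt J)$. We bound the probability that $F$ holds while (G1) or (G2) fails within the first $J$ rounds.

For (G1), fix an integer $f\ge0$ and stop at the first failure in $[2^f,2^{f+1})$. The event $F$ requires positivity during the first $2^f$ rounds. It also requires positivity for $J$ rounds after the stop, starting from a height below $2^{2(f+1)/5}$. By Lemma 1, the total probability is at most
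$$\sum_{f\ge0}\min\{1,\,2K2^{-f/2}\}\cdot\frac{2\cdot2^{2(f+1)/5}}{\sqrt J}=O\!\left(\frac{K^{4/5}}{\sqrt J}\right).$$
This is at most $\Pr[F]/4$ for large $L$.

For (G2), the variable $\ell-2$ has mean zero, and its moment generating function is finite for $\theta<\ln 2$. Hence $\mathbb E\,e^{\theta(\ell-2)}\le e^{\gamma\theta^2}$ for $|\theta|\le1/2$, with an absolute constant $\gamma\ge1$. Each side is chosen before the corresponding length. Therefore $\exp(\theta\sum\tau_e(\ell_e-2)-\gamma\theta^2r)$, taken over the first $r$ rounds of block $i$, is a supermartingale.

Apply the maximal inequality with $\theta=\pm\rho_i/(2\gamma i^2)$. It bounds the probability of a failure in block $i$ by $2\exp(-\log^2i/(4\gamma))$. At the first such failure, the height is at most $K+i^3\le2Ki^3$. Requiring positivity for $J$ more rounds gives a total of at most
$$\frac{8K}{\sqrt J}\sum_{i\ge i_0}i^3\exp\big(-\log^2i/(4\gamma)\big).$$
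This is at most $\Pr[F]/4$ for a large constant $i_0$.

Thus $\pi(\emptyset)\ge\Pr[F]/2$. Since $\pi(H)\le1$, the ratio in the lemma is $O(\sqrt L/K)$, which is $O(j)$ when $j>L$. For good $H$ with $j\le L$, we have $\pi(H)\le q(X_j,L)\le2(K+j)/\sqrt L$. The ratio is then again $O(j+1)$. □

The next lemma lets us keep $u$ close to $v$ while losing little information about $Z$.

**Lemma 5:** Let $i\ge i_0$ and $|\delta|\le\rho_i+2$. Let $W(i,\delta)$ consist of the words in $\{\pm1\}^{i^2}$ whose partial sums all lie in $[-2\rho_i,2\rho_i]$ and whose total sum $s$ satisfies $|\delta+2s|\le2$. Then $|W(i,\delta)|\ge2^{i^2-2\log^2i}$.

**Proof:** Choose $s\equiv i^2\pmod 2$ with $|\delta+2s|\le2$. Then $|s|\le\rho_i$. The binary entropy of $(1+x)/2$ is at least $1-x^2$. The entropy bound for binomial coefficients therefore shows that a fraction at least $2^{-\log^2i}/(i^2+1)$ of all words have sum $s$.

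By Hoeffding's maximal inequality, a fraction at most $2\exp(-2\log^2i)$ have a partial sum outside the interval. The difference of these fractions is at least $2^{-2\log^2i}$ when $i_0$ is large. □

**Theorem 3:** The three-set problem can be solved with $2L+\varphi(L)+O(1)$ tests.

**Proof:** We play rounds as long as $|Y|\ge2$ and $j<J$. We maintain real numbers $\omega,\alpha,\beta$, initially $N,1,1$. After every unbroken round, the history $H$ will satisfy $\pi(H)>0$ and
$$|Y|\le\lceil\omega\rceil,\quad|A|\le\lceil N2^{-u}(2\alpha-1)\rceil,\quad|B|\le\lceil N2^{-v}(2\beta-1)\rceil,\quad\alpha\beta\le\frac{\pi(H)}{\pi(\emptyset)}.\tag{3}$$

We use the following fact. If $|Q|\le\lceil w\rceil$ and real numbers $w_\ell$ have sum at least $w$, then $Q$ can be partitioned into parts of sizes at most $\max\{0,\lceil w_\ell\rceil\}$. We call the $w_\ell$ *capacities*.

*Partition of $A$ and $B$.* If the next round is in block $i$, let $m=\lfloor2\rho_i\rfloor+2$ and
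$$p_\tau(\ell)=\frac{2^{-\ell}\pi(H,(\tau,\ell))}{\sum_{\ell'}2^{-\ell'}\pi(H,(\tau,\ell'))}.$$
The denominator is at least $\pi(H)>0$, and $p_\tau$ is a distribution on $\{1,\dots,m\}$. Partition $A$ with capacities
$$N2^{-u}\big(2\alpha p_+(\ell)-2^{-\ell}\big),\qquad \ell=1,\dots,m.$$
Their sum is at least $N2^{-u}(2\alpha-1)$. If the round has side $+1$ and length $\ell$, multiply $\alpha$ by $2^\ell p_+(\ell)$. Treat $B$ in the same way, using $v$, $\beta$ and $p_-$.

These updates preserve the last three inequalities of (3). The part containing the responsible item has positive capacity, so $p_\tau(\ell)>0$ for the side and length that occur. Hence the new history has positive weight and is good.

*Partition of $Y$.* Let $\delta$ be the value of $\Delta$ at the start of block $i$. Take a uniform word of $W(i,\delta)$, conditioned to begin with the sides already seen in this block. Let $\mu_\tau$ be the probability that its next letter is $\tau$. Partition $Y$ with capacities $\omega\mu_+$ and $\omega\mu_-$, and multiply $\omega$ by $\mu_\tau$ when side $\tau$ occurs.

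A side with $\mu_\tau=0$ has an empty part and cannot occur. So the sides in the block always form a prefix of a word of $W(i,\delta)$. Within the block,
$$\Delta=\delta+2\sum\tau_e+\sum\tau_e(\ell_e-2).$$
If $|\delta|\le\rho_i+2$, then (G2) gives $|\Delta|\le6\rho_i+2$ throughout the block and $|\Delta|\le\rho_i+2$ at its end. By induction, Lemma 5 applies to every block.

The first $r$ rounds of block $i$ multiply $\omega$ by at most $2^{i^2-r}/|W(i,\delta)|\le2^{-r+2\log^2i}$. After $j$ rounds, therefore,
$$|\Delta_j|=O(\eta_j),\qquad\log\omega\le L-j+O(\eta_j).\tag{4}$$

*Sizes of the candidate sets.* For $j\ge1$, let the final run of equal sides have $r$ rounds. Each moves $\Delta$ by at least 1 in the same direction, so $r=O(\eta_j)$. The larger of $Z_1,Z_2$ is the set $Y$ as it stood at the start of this run. At that time $|Y|\ge2$, so $\omega>1$ and $|Y|\le2\omega$. By (4),
$$\log\max\{|Z_1|,|Z_2|\}\le L-j+O(\eta_j).\tag{5}$$
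This also holds for $j=0$. It implies $j\le L+O(\eta_j)$, so $j$ never reaches $J$.

By (G1) and (4),
$$\max\{u,v\}=j+\frac{K-X_j+|\Delta_j|}2\le j+\frac K2-\frac{j^{2/5}}2+O(\eta_j).\tag{6}$$
The right side is at most $L$ for large $L$. This is clear if $j\le L/2$. Otherwise, use $j\le L+O(\eta_j)$ and $K+\eta_j=o(j^{2/5})$.

The sets $A$ and $B$ are nonempty, so (3) gives $\alpha,\beta>1/2$. Lemma 4 bounds their product by $O(j+1)$, so each of them is $O(j+1)$. Since $u,v\le L$, we can remove the ceilings in (3):
$$|A|\le4\alpha2^{L-u},\qquad|B|\le4\beta2^{L-v}.\tag{7}$$

*Number of tests.* Let $j$ be the final number of unbroken rounds. Either the next round breaks, using $O(\eta_j)$ tests, or $Y=\{y\}$. In the latter case we test $\{y\}\cup B$. Its two results tell us whether $z=y$ and whether $z'=y$. If either answer is no, we delete $y$ from the corresponding set. Two cases remain.

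Case (a): $Z_1$ and $Z_2$ are disjoint. By Lemma 2, (5) and (7), the total number of tests is at most
$$u+v+(L-j)+(L-\min\{u,v\})+O(\eta_j).$$
By (6), this is at most
$$2L+K/2-j^{2/5}/2+O(\eta_j)\le2L+K/2+O(1)\le2L+\varphi(L)+O(1).$$

Case (b): $z=z'=y$. By Lemma 2 and (7), the total is at most $2L+\log(\alpha\beta)+7$. By (3) and Lemma 4, this is at most
$$2L+\log(\sqrt L/K)+O(1)=2L+\varphi(L)+O(1).\qquad\square$$

### 4.4 Two phenotypes with at most $d$ responsible items ($k=2$, $d\ge2$)

By adding dummy items, assume that $n=2^L$, and regard the items as $L$-bit strings. A *class of depth $h$* is the set of items with a given $h$-bit prefix. The classes *of $P_r$* are those that meet $U_r$. Such a class is *shared* if it is a class of both phenotypes, and *private* otherwise.

The *configuration* at depth $h$ lists the classes of each phenotype, and the mechanism of each phenotype that has at least two classes. It is *critical* if the mechanisms differ, each phenotype has $d$ classes, and exactly one class is shared.

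To *neutralize* a class of $P_r$ means to omit it from the test if $P_r$ is an OR-phenotype, and to include it if $P_r$ is an AND-phenotype. Suppose that the items of $U_r$ in a class $C$ agree in some bit. One test *reads* this bit: neutralize the other classes of $P_r$, and include the items of $C$ in which the bit is 1.

The following lemma is proved in the Appendix.

**Lemma 6:** Fix $d\ge2$. There is an algorithm that stops at some depth $h$, after at most $(2d-2)h+O_d(1)$ tests, knowing the configuration at that depth. When it stops, either $h=L$ or the configuration is critical.

**Theorem 4:** $T(n,2,2)=2\log n+\frac12\log\log n-\log\log\log n+O(1)$.

**Proof:** The lower bound is Theorem 1. For the upper bound, apply Lemma 6. If $h=L$, both phenotypes are known. Otherwise, what remains is a three-set problem of order $L-h$. Apply Theorem 3, noting that $\varphi$ is eventually increasing and that bounded orders cost $O(1)$ tests. □

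**Corollary:** For $k=d=2$, if the algorithm is told whether $U_1\cap U_2=\emptyset$, then $2\log n+O(1)$ tests suffice.

**Proof:** In a critical configuration, the sets intersect iff $z=z'$. Use Lemma 3 in place of Theorem 3. □

**Theorem 5:** For fixed $d\ge3$, we have $T(n,2,d)=(2d-2)\log n+O_d(1)$.

**Proof:** By Theorem 2 and Lemma 6, it suffices to finish from a critical configuration, with $M$ unread bits, in $(2d-2)M+O_d(1)$ tests. Take the shared class and one private class of each phenotype. Neutralizing the other private classes gives a three-set problem.

Run the linked algorithm of Lemma 3 on the next $\lceil M/2\rceil$ bits, treating subclasses as items. If it breaks or exceeds its budget, guess the subclasses arbitrarily. Check the guess with four tests, as described in the Appendix. If the check passes, repeat this for the remaining bits. Each attempt costs $M+O(1)$ tests.

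If both checks pass, read the other $2d-4$ classes one by one. The total is $(2d-2)M+O(1)$.

If a check fails, then $z\ne z'$. As in Lemma 3, read the remaining bits of $z$ and $z'$ together. Then read the private classes in pairs, one from each phenotype, with $z'$ included and $z$ omitted. Up to $O_d(1)$, the total is $M+dM$ if the first check failed, and $2M+M+(d-2)M$ if the second failed. Both equal $(d+1)M$, which is at most $(2d-2)M$. □

## 5 Conclusions

For two phenotypes and fixed $d\ge2$, the deterministic worst-case number of tests is now known up to an additive constant. For $d=2$ the counting bound cannot be attained. The excess of $\frac12\log\log n-\log\log\log n+O(1)$ tests is the cost of not knowing whether the two phenotypes share an item.

We have not optimized the additive constants, so the gain over [3] is asymptotic. Our lower bounds hold for all $k\ge2$, but our algorithms handle only $k=2$. We do not know whether the same lower-order terms are attainable for every fixed $k$.

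## Appendix

### A.1 Configurations that are not critical: proof of Lemma 6

Put $D=2d-2$, and let $\lambda$ be a sufficiently large constant multiple of 4. Starting at depth 0, we advance $\lambda$ levels in each step.

For any set $Q$, the pair $(P_r(Q),P_r(U\setminus Q))$ is $(1,0)$ iff $U_r\subseteq Q$, and it is $(0,1)$ iff $U_r\cap Q=\emptyset$. Otherwise it is $(1,1)$ for the OR-mechanism and $(0,0)$ for the AND-mechanism. This gives two tools.

* An *exhaustive step* applies this pair of tests to every subclass, at the new depth, of every current class. It advances up to $\lambda$ levels with $O_d(1)$ tests.
* A *check* takes a guessed subset of each current class. With four tests, it decides whether each $U_r$ lies in the union of the guesses for the classes of $P_r$.

Call a step *quiet* if, within each class, all responsible items of both phenotypes agree in the next $\lambda$ bits. Any other step increases the total number of classes, so fewer than $2d$ steps are not quiet.

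It therefore suffices to give, for each non-critical configuration, a procedure with at most $D\lambda$ tests that either finds the next configuration or gives up, and that never gives up on a quiet step. We use an exhaustive step whenever it gives up, and also for the final incomplete step.

In particular, it suffices to guess one subclass of every class with at most $D\lambda-4$ tests, correctly whenever the step is quiet. We then check the guess, and give up if the check fails. If the guessing procedure meets inconsistent results or exhausts its budget, it guesses arbitrarily. Reading one class on a quiet step costs $\lambda$ tests.

**Case (a): No class is shared, or both phenotypes have at least two classes and the same mechanism.** Read each shared class with both phenotypes at once, and read the private classes in pairs. This costs at most $d\lambda$ tests, which is enough for $d\ge3$.

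For $d=2$ we omit the check. A phenotype with two classes has exactly one item in each, so its readings are always correct. A phenotype with one class shares nothing in this case. It uses its two tests per level on the two halves of its current class, and we give up if the two results are equal.

**Case (b): Both phenotypes have the same single class.** Read it with $\lambda$ tests.

**Case (c): One phenotype, say $P_2$, has a single class $C$, and $P_1$ has $C$ and at least one other class $C'$.** By complementing all tests and results, we may assume that $P_1$ is an OR-phenotype. Divide the candidate subclasses of $C$ into three nearly equal groups $C_1,C_2,C_3$, and those of $C'$ into two equal groups $C'_1,C'_2$. Test
$$C_1\cup C'_1\quad\text{and}\quad C_2\cup C'_1.\tag{8}$$
On a quiet step, $P_2$ identifies the group in $C$. At least one of the two tests omits that group, and the result of $P_1$ on that test identifies the group in $C'$.

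Three uses of (8), followed by one ordinary test on $C'$, distinguish 16 subclasses in each class. So these two classes cost 7 tests for every 4 levels. Reading the other classes separately gives a total of at most $(d-\frac14)\lambda\le D\lambda-4$.

**Case (d): The mechanisms differ and at least two classes are shared.** If at least three are shared, there are at most $D-1$ classes in all, and we read them one by one.

If exactly two classes $C,C'$ are shared, neutralize the private classes. On a quiet step, $P_1+P_2$ then counts how many of the two occupied subclasses of $C$ and $C'$ are in the test. For the six choices of groups, the tests (8) give the distinct pairs of counts
$$(2,1),\ (1,2),\ (1,1),\ (1,0),\ (0,1),\ (0,0).$$
This is the code of [7]. As in Case (c), the two shared classes cost $7\lambda/4$ tests. There are at most $2d-4$ private classes, so the total is at most $(D-\frac14)\lambda\le D\lambda-4$.

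**Case (e): The mechanisms differ, exactly one class is shared, and each phenotype has a private class.** The configuration is not critical, so there are at most $D$ classes. On a quiet step, the shared class and one private class of each phenotype form a linked instance, with subclasses as items and the other classes neutralized. Lemma 3 solves it with $2\lambda+O(1)$ tests. Reading the at most $D-3$ remaining classes gives a total of at most $(D-1)\lambda+O(1)\le D\lambda-4$.

These cases cover all non-critical configurations. □
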